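\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\paragraph*{Proof.}}{\hfill$\Box$\bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\vep}{\varepsilon}

\begin{document}

\title{\bf Error Probabilities of Repeated Confidence Limits and an Integral Test for Every Random Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine, up to absolute constants, the probability that an exact confidence limit fails at least once when it is recomputed on accumulating data. The limit may be based on sums of i.i.d.\ observations with any distribution, at any sequence of sample sizes. For non-increasing nominal levels $\al$, the probability lies between $\frac18\min\{1,\Delta(\al)\}$ and $4\Delta(4\al)$, where $\Delta$ is an explicit sum with one term per stage. A variational form of this sum gives two-sided bounds for crossing an arbitrary boundary. We deduce an integral test of Kolmogorov--Erd\H{o}s--Feller type for every random walk, with no moment or regularity assumption. It gives the exact almost sure lower limit of the ratio of the $p$-value to the nominal level. We apply the results to multistage tests of two or more hypotheses.
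\end{abstract}

\section{Introduction}

A basic question of sequential analysis is what happens to a fixed-sample procedure that is used repeatedly. Let $X_1,X_2,\ldots$ be i.i.d.\ copies of a real random variable $X$, and put $S_n=X_1+\cdots+X_n$ and $G_n(x)=\Pr\{S_n\ge x\}$. The data are examined at sample sizes $n_1<n_2<\cdots$, finitely or infinitely many. At stage $\ell$, the exact $p$-value $p_\ell=G_{n_\ell}(S_{n_\ell})$ is compared with a nominal level $\al_\ell$. The problem is to find
\begin{equation}\label{R}
R(\al)=\Pr\{p_\ell\le\al_\ell\text{ for some }\ell\}.
\end{equation}

This probability governs the tests of Chen \cite{Chen}, which stop when exact confidence limits, such as those of Clopper--Pearson, pass the endpoints of an indifference zone. Indeed, the lower limit with coefficient $1-\al_\ell$ reaches the true parameter exactly when $p_\ell\le\al_\ell$. The analysis in \cite{Chen} rests on the union bound $R(\al)\le\sum_\ell\al_\ell$, and the levels are then tuned numerically.

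Armitage, McPherson and Rowe \cite{AMR} computed the effect of repeated testing for binomial, normal and exponential data. Asymptotic approximations exist for regular families \cite{Siegmund}. Upper bounds for limits of Chernoff type are given by Garivier \cite{Garivier} and Howard et al.\ \cite{Howard}, and they require control of a moment generating function.

With infinitely many stages, (\ref{R}) leads to the classical problem of deciding which boundaries a random walk crosses infinitely often. The Kolmogorov--Erd\H{o}s--Feller test and its refinements treat finite variance \cite{Feller,Einmahl}. Other tests treat stable laws and subordinators \cite{Khinchin,Breiman,Pruitt91}. The theory for general distributions \cite{Kesten,Klass,Pruitt81} mainly concerns upper limits of normalized sums, a scale too coarse to distinguish the boundaries in an integral test. The capacity criterion of \cite{BPP} applies to general Markov chains, but it requires minimizing an energy over all measures on the target set.

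We show that one quantity answers both the finite and the infinite problem for every distribution. The cost of a stage is \emph{the variance of the square root of the conditional probability of rejection, given only the newest group of observations}. These costs add up to (\ref{R}), within absolute constant factors in the probability and in the levels. To our knowledge, no such two-sided estimate, and no series test valid for all distributions, was available.

Section 2 gives the estimate of (\ref{R}), and Section 3 treats arbitrary boundaries. Section 4 contains the integral tests. Section 5 returns to the testing plans of \cite{Chen}, and Section 6 concludes. The proofs are collected in the appendices.

We use the following notation. We write $y_+=\max\{y,0\}$, $n_0=0$, $S_0=0$ and $G_n(\infty)=0$. The sum of the $\ell$-th group is $Y_\ell=S_{n_\ell}-S_{n_{\ell-1}}$. A sequence $(\al_\ell)$ is abbreviated to $\al$, and ``i.o.'' means infinitely often. Relative entropy is denoted by $\KL$. For $\la>1$ we put
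\[
K_\la=\frac{\la}{(\sqrt\la-1)^2},\qquad\text{so that } K_4=4 .
\]

\section{Error Probabilities of Repeated Confidence Limits}

For $x\in(-\infty,\infty]$ and $v\ge0$, define
\[
d_\ell(x)=\Var\sqrt{G_{n_{\ell-1}}(x-Y_\ell)},\qquad
D_\ell(v)=\sup\{d_\ell(x):G_{n_\ell}(x)\le v\},
\]
and let
\[
\Delta(\al)=\sum_\ell D_\ell(\al_\ell).
\]
The variable under the square root is $\Pr\{S_{n_\ell}\ge x\mid Y_\ell\}$. Each term of $\Delta$ thus involves only the fixed-sample distributions of $S_{n_{\ell-1}}$ and $Y_\ell$. The function $D_\ell$ is non-decreasing, and $D_\ell(v)\le\min\{v,1/4\}$.

\begin{theorem}\label{thm1}
Let $X$ have any distribution. Suppose that $\al_1\ge\al_2\ge\cdots>0$, $\la>1$ and $\la\al_1\le1$. Then
\[
1-\Big(1+\frac{\Delta(\al)}3\Big)^{-1/2}\le R(\al)\le K_\la\,\Delta(\la\al).
\]
In particular, if $\al_1\le1/4$, then
\begin{equation}\label{main}
\tfrac18\min\{1,\Delta(\al)\}\le R(\al)\le4\,\Delta(4\al).
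\end{equation}
\end{theorem}

The proof is in Appendix B. To interpret the result, note that
\[
d_\ell(x)=G_{n_\ell}(x)(1-\rho^2),
\]
where $\rho$ is the Hellinger affinity between the law of $Y_\ell$ and its conditional law given $S_{n_\ell}\ge x$. The union bound charges each stage its full level. The correct charge is reduced by the factor $1-\rho^2$, which measures how much a rejection changes the law of the newest group.

We give two examples with $n_\ell=\ell$. For Bernoulli observations with mean $\theta$,
\[
d_n(x)=\theta(1-\theta)\Big(\sqrt{G_{n-1}(x-1)}-\sqrt{G_{n-1}(x)}\Big)^2 .
\]
Hence (\ref{main}) estimates the non-coverage probability of repeated Clopper--Pearson limits uniformly in $\theta$, the levels and the horizon.

For standard Cauchy observations, let $w=G_n(x)$ be small, so that $x$ is of order $n/w$. The range $|X|\le x/2$ contributes $O(w/x)$ to $d_n(x)$. The remaining range has probability of order $1/x$, and the square root is at least $1/\sqrt2$ when $X\ge x$. Thus $D_n(v)$ is of order $v/n$ for small $v$.

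\section{Crossing Probabilities of Arbitrary Boundaries}

When the levels oscillate, $\Delta$ alone is insufficient. For example, it misses most of the cost of a level that is positive at a single late stage. The remedy is to cover the levels by an envelope and to charge for every rise of the envelope. For a nonnegative sequence $a$, define
\[
\Gamma(a)=\inf\Big\{\sum_\ell\big[(v_\ell-v_{\ell-1})_++D_\ell(v_\ell)\big]:\ v_0=0,\ v_\ell\ge a_\ell\text{ for all }\ell\ge1\Big\}.
\]

\begin{theorem}\label{thm2}
Let $X$ have any distribution, let $x_\ell\in(-\infty,\infty]$ be arbitrary, and put $a_\ell=G_{n_\ell}(x_\ell)$. Then, for every $\la>1$,
\[
\tfrac1{27}\min\{1,\Gamma(a)\}\le\Pr\{S_{n_\ell}\ge x_\ell\text{ for some }\ell\}\le K_\la\,\Gamma(\la a).
\]
\end{theorem}

The proof is in Appendix C.

\section{Integral Tests for Unlimited Sampling}

In this section there are infinitely many stages. Constant factors in the probability no longer matter, so $\la$ can be taken arbitrarily close to $1$.

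\begin{theorem}\label{thm3}
Let $X$ have any distribution.

(I) Let $x_\ell$ be any boundary with $a_\ell=G_{n_\ell}(x_\ell)\to0$. Then
\[
\Pr\{S_{n_\ell}\ge x_\ell\text{ i.o.}\}=
\begin{cases}
1&\text{if }\Gamma(a)=\infty,\\
0&\text{if }\Gamma(\la a)<\infty\text{ for some }\la>1.
\end{cases}
\]

(II) Let $\al_\ell>0$ be non-increasing with limit $0$. Then, with probability one,
\begin{equation}\label{test}
\liminf_{\ell\to\infty}\frac{p_\ell}{\al_\ell}=\inf\Big\{c>0:\ \sum_\ell D_\ell(c\al_\ell)=\infty\Big\},
\end{equation}
where the infimum of the empty set is $\infty$.
\end{theorem}

The proof is in Appendix D. For Cauchy observations and $n_\ell=\ell$, the series in (\ref{test}) is equivalent to $\sum_n\al_n/n$, the discrete form of Khinchin's test \cite{Khinchin}. We next evaluate the lower limit for all distributions with a light right tail. Nothing is assumed about the left tail, and the mean may be $-\infty$.

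\begin{theorem}\label{thm4}
Suppose that $X$ is not almost surely constant and that $\E[X_+^r]<\infty$ for some $r>2$. Let $n_\ell=\ell$, and let $\al_n>0$ be non-increasing with limit $0$. Then $\liminf_n p_n/\al_n$ is almost surely $0$ or $\infty$ according as
\[
\sum_n\frac{\al_n}{n}\ln\frac1{\al_n}
\]
diverges or converges.
\end{theorem}

The proof is in Appendix E. For normal $X$ this is the Kolmogorov--Erd\H{o}s--Feller test. For $X\le0$ it is a test for the lower envelope of sums of arbitrary nonnegative variables, a problem which Breiman \cite{Breiman} solved for stable subordinators.

In these two cases the multiplier $c$ in (\ref{test}) plays no role. The next result shows that no test which ignores constant factors in the levels can hold in the generality of Theorem \ref{thm3}.

\begin{theorem}\label{thm5}
There exist a distribution, sample sizes $n_\ell$ and non-increasing levels $\al_\ell\to0$ such that $1/2\le\liminf_\ell p_\ell/\al_\ell\le5$ almost surely.
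\end{theorem}

The proof is in Appendix F.

\section{Multistage Tests of Two or More Hypotheses}

Suppose that the law of $X$ is stochastically non-decreasing in a real parameter $\theta$. Write $G_n(x,\theta)=\Pr\{S_n\ge x\mid\theta\}$ and $F_n(x,\theta)=\Pr\{S_n\le x\mid\theta\}$. Let $\mathcal H_0,\ldots,\mathcal H_{m-1}$ be ordered hypotheses, separated by indifference zones $(\theta_i',\theta_i'')$ with
\[
\theta_1'<\theta_1''\le\theta_2'<\theta_2''\le\cdots\le\theta_{m-1}'<\theta_{m-1}''.
\]
Fix nominal levels $\al,\beta\in(0,1/4]$, constant over the stages. Following \cite{Chen}, consider a plan which always reaches a decision and accepts $\mathcal H_j$ at stage $\ell$ only if
\begin{equation}\label{plan}
G_{n_\ell}(S_{n_\ell},\theta_j')\le\al\qquad\text{and}\qquad F_{n_\ell}(S_{n_\ell},\theta_{j+1}'')\le\beta .
\end{equation}
Here and below, any condition or term containing an endpoint with subscript $0$ or $m$ is omitted. Let $\Delta^+_\theta$ and $\Delta^-_\theta$ denote $\Delta$ computed under $\theta$ for $X$ and for $-X$, respectively.

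\begin{theorem}\label{thm6}
(I) For $0\le i\le m-1$ and $\theta_i''\le\theta\le\theta_{i+1}'$,
\[
\Pr\{\text{Reject }\mathcal H_i\mid\theta\}\le4\Delta^+_{\theta_{i+1}'}(4\al)+4\Delta^-_{\theta_i''}(4\beta).
\]

(II) Let $m=2$, and let the plan stop as soon as (\ref{plan}) holds for some $j$. Suppose that the laws of $X$ form a natural exponential family with log-concave densities on $\mathbb R$ or log-concave mass functions on $\mathbb Z$. Let $t$ be a stage such that
\[
\Pr\{G_{n_\ell}(S_{n_\ell},\theta_1')>\al\mid\theta_1''\}>8\Delta^-_{\theta_1''}(4\beta),\qquad \ell=1,\ldots,t .
\]
Then, with $D_\ell$ computed under $\theta_1'$,
\[
\Pr\{\text{Reject }\mathcal H_0\mid\theta_1'\}\ge\tfrac1{16}\min\Big\{1,\sum_{\ell\le t}D_\ell(\al)\Big\}.
\]
\end{theorem}

The proof is in Appendix G. Statement (I) replaces the union bounds of \cite{Chen} and uses only the endpoints of the indifference zones. Statement (II) shows that early acceptance does not remove these costs. It covers the stages at which the fixed-sample test of level $\al$ still has a type II error more than twice the bound in (I).

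\section{Conclusion}

We have shown that the error probability of repeated exact confidence limits is governed, for every distribution, by a sum of variances of square roots of conditional tail probabilities. The same quantities control the crossing of arbitrary boundaries and give an integral test for every random walk. We have not optimized the numerical constants. Formula (\ref{test}) identifies the lower limit exactly, but we do not decide in general whether $p_\ell\le c\al_\ell$ occurs infinitely often when $c$ equals that limit.

\appendix

\section{Preliminary Results}

An event is called \emph{$n$-symmetric} if it is determined by $X_1,\ldots,X_n$ and is invariant under their permutations. In Lemmas \ref{hardy} and \ref{lower}, the variables may take values in any measurable space.

The first lemma is the key to all our lower bounds. Its use of a positive product function is the familiar Schur test, or ground state substitution.

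\begin{lemma}\label{hardy}
Let $W_0,W_1,\ldots,W_J$ be independent, with $W_1,\ldots,W_J$ identically distributed, and let $E_i$ denote integration over $W_i$. Let $A$ be an event determined by these variables and invariant under permutations of $W_1,\ldots,W_J$. If $g$ is a bounded function of these variables with $g=1$ on $A$, then
\[
J\,\Var\sqrt{\Pr\{A\mid W_1\}}\le\E[g^2]+\sum_{i=1}^J\E[(g-E_ig)^2].
\]
\end{lemma}

\begin{pf}
The $E_i$ are commuting orthogonal projections in $L^2$. Put
\[
M=I+\sum_{i=1}^J(I-E_i),\qquad T_u=\prod_{i=1}^J\big((1-u)I+uE_i\big),\quad 0\le u\le1 .
\]
The right side of the asserted inequality is $\E[gMg]$. On a joint eigenspace where exactly $k$ of $E_1,\ldots,E_J$ vanish, $M=1+k$ and $T_u=(1-u)^k$. Hence $M^{-1}=\int_0^1T_u\,du$.

Let $q$ be a bounded positive function, bounded away from zero, with $\E[q(W_1)]=1$. Define
\[
H=\prod_{i=1}^Jq(W_i),\qquad V=\sum_{i=1}^J\Big(1-\frac1{q(W_i)}\Big),\qquad f=V_+\mathbf 1_A .
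\]
Obtain $W'$ from $W$ by independently resampling each of $W_1,\ldots,W_J$ with probability $u$. The pair $(W,W')$ is exchangeable, and
\[
2f(W)f(W')\le f(W)^2\frac{H(W')}{H(W)}+f(W')^2\frac{H(W)}{H(W')}.
\]
Taking expectations gives
\[
\E[fT_uf]\le\E\Big[f^2\,\frac{T_uH}{H}\Big]=\E\Big[f^2\prod_{i=1}^J\Big(1-u+\frac u{q(W_i)}\Big)\Big]\le\E[f^2e^{-uV}].
\]
Since $f$ vanishes unless $V>0$, integration over $u$ yields
\[
\E[fM^{-1}f]\le\E[f^2/V;\,V>0]=\E[f].
\]
As $fg=f$, the Cauchy--Schwarz inequality gives
\[
(\E[f])^2\le\E[fM^{-1}f]\,\E[gMg]\le\E[f]\,\E[gMg].
\]
Writing $b(W_1)=\Pr\{A\mid W_1\}$ and using the symmetry of $A$, we obtain
\[
\E[gMg]\ge\E[f]\ge\E[V\mathbf 1_A]=J\big(\E[b]-\E[b/q]\big).
\]
Take $q=(\sqrt b+\vep)/\E[\sqrt b+\vep]$ and let $\vep\downarrow0$. Then $\E[b/q]\to(\E\sqrt b)^2$, and the lemma follows.
\end{pf}

The next lemma combines Lemma \ref{hardy} with the standard energy bound for a bounded supermartingale. Let $\mathcal F_\ell=\sigma(X_1,\ldots,X_{n_\ell})$.

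\begin{lemma}\label{lower}
Let $A_\ell$ be $n_\ell$-symmetric events, and let $R=\Pr\{\bigcup_\ell A_\ell\}$. Define
\[
e_\ell=\Pr\Big\{\bigcup_{j\ge\ell}A_j\ \Big|\ \mathcal F_\ell\Big\},\qquad \bar e_\ell=\E[e_\ell\mid\mathcal F_{\ell-1}],\qquad\mathcal E_\ell=\E[(e_\ell-\bar e_\ell)^2],
\]
and $\sigma_\ell=\Var\sqrt{\Pr\{A_\ell\mid X_{n_{\ell-1}+1},\ldots,X_{n_\ell}\}}$. Then

(i) $\sum_\ell\mathcal E_\ell\le2R-R^2$;

(ii) $R\ge1-(1+\frac13\sum_\ell\sigma_\ell)^{-1/2}$;

(iii) if $\sum_\ell\sigma_\ell=\infty$, then $A_\ell$ occurs i.o.\ with probability one.
\end{lemma}

\begin{pf}
We have $\bar e_1=R$ and $0\le\bar e_{\ell+1}\le e_\ell\le1$. For every stage $L$,
\[
\sum_{\ell\le L}\mathcal E_\ell=\sum_{\ell<L}\E[e_\ell^2-\bar e_{\ell+1}^2]+\E[e_L^2]-R^2\le2\sum_{\ell<L}\E[e_\ell-e_{\ell+1}]+2\E[e_L]-R^2 .
\]
The right side equals $2R-R^2$, which proves (i).

For (ii), assume $R<1$ and fix $\ell$. Let $k=n_\ell-n_{\ell-1}$ and $J=\lfloor n_\ell/k\rfloor\ge1$. Divide the first $n_\ell$ observations into blocks $W_1,\ldots,W_J$ of size $k$, with $W_1$ the $\ell$-th group, and a remainder $W_0$ of size less than $k$.

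The function $e_\ell$ is symmetric in these observations. Hence $\E[(e_\ell-E_ie_\ell)^2]=\mathcal E_\ell$ for $i\ge1$. For $i=0$ this expectation is at most $\mathcal E_\ell$, because fewer variables are integrated out. The Efron--Stein inequality gives
\[
\Var e_\ell\le\sum_{i=0}^J\E[(e_\ell-E_ie_\ell)^2]\le(J+1)\mathcal E_\ell .
\]
The function $g=(e_\ell-\E[e_\ell])/(1-\E[e_\ell])$ equals $1$ on $A_\ell$, and $\E[e_\ell]\le R$. By Lemma \ref{hardy},
\[
\sigma_\ell\le\frac{(2J+1)\,\mathcal E_\ell}{J(1-R)^2}\le\frac{3\,\mathcal E_\ell}{(1-R)^2}.
\]
Summing and using (i), we get $\sum_\ell\sigma_\ell\le3[(1-R)^{-2}-1]$, which is (ii).

Statement (iii) follows by applying (ii) with the first $L$ events replaced by the empty set, for every $L$.
\end{pf}

For the upper bounds we run the boundary backward in time, as in the duality between absorption and reflection \cite{Siegmund76}.

\begin{lemma}\label{upper}
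Let $\la>1$ and $0\le\al_0\le1/\la$. Suppose that $G_{n_\ell}(x_\ell)\le\al_\ell$ for $\ell\ge1$. Then
\[
\Pr\{S_{n_\ell}\ge x_\ell\text{ for some }\ell\ge1\}\le K_\la\sum_{\ell\ge1}\Big[D_\ell(\la\al_\ell)+(\sqrt\la-1)(\al_\ell-\al_{\ell-1})_+\Big].
\]
\end{lemma}

\begin{pf}
By monotone convergence, we may assume that there are $s<\infty$ stages. Write $K=K_\la$, and for $a,w\ge0$ put
\[
U_a(w)=\min\big\{w,\ K(\sqrt w-\sqrt a)_+^2\big\}.
\]
The minimum is the first entry when $w\ge\la a$ and the second when $w\le\la a$. As a function of $a$, $U_a(w)$ is continuous, is constant on each side of $[w/\la,w]$, and has derivative in $[-K(\sqrt\la-1),0]$ inside that interval. Therefore
\begin{equation}\label{lip}
U_{\al_{\ell-1}}(w)\le U_{\al_\ell}(w)+K(\sqrt\la-1)(\al_\ell-\al_{\ell-1})_+ .
\end{equation}

Fix $x$. Let $Z=G_{n_{\ell-1}}(x-Y_\ell)$, $w=\E[Z]=G_{n_\ell}(x)$ and $a=\al_\ell$. We claim that
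\begin{equation}\label{step}
\E[U_a(Z)]\le U_a(w)+KD_\ell(\la a).
\end{equation}
If $w>\la a$, then $\E[U_a(Z)]\le\E[Z]=U_a(w)$. Otherwise, let $\mu=\E\sqrt Z\le\sqrt w$. Since $(\sqrt Z-\sqrt a)_+\le|\sqrt Z-\mu+(\mu-\sqrt a)_+|$, we have
\[
\E[(\sqrt Z-\sqrt a)_+^2]\le d_\ell(x)+(\mu-\sqrt a)_+^2\le D_\ell(\la a)+(\sqrt w-\sqrt a)_+^2 .
\]
Multiplying by $K$ proves (\ref{step}).

Now put $x_0=\infty$, $\xi_s=x_s$ and $\xi_{\ell-1}=\min\{x_{\ell-1},\xi_\ell-Y_\ell\}$. Then $\xi_\ell$ depends only on $Y_{\ell+1},\ldots,Y_s$, and the boundary is crossed exactly when $\xi_0\le0$. Let $u_\ell=\E[U_{\al_\ell}(G_{n_\ell}(\xi_\ell))]$. Then $u_s=0$. Moreover, $u_0$ is the crossing probability, since $G_0(\xi_0)$ is the indicator of a crossing, $U_{\al_0}(0)=0$ and $U_{\al_0}(1)=1$.

The variable $U_{\al_{\ell-1}}(G_{n_{\ell-1}}(\xi_{\ell-1}))$ vanishes when $\xi_{\ell-1}=x_{\ell-1}$. Consequently,
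\[
u_{\ell-1}\le\E\big[U_{\al_{\ell-1}}\big(G_{n_{\ell-1}}(\xi_\ell-Y_\ell)\big)\big]\le u_\ell+KD_\ell(\la\al_\ell)+K(\sqrt\la-1)(\al_\ell-\al_{\ell-1})_+ ,
\]
where we used (\ref{lip}) and then (\ref{step}) conditionally on $\xi_\ell$. Summing over $\ell$ proves the lemma.
\end{pf}

The last two lemmas are needed only for Theorems \ref{thm4} and \ref{thm5}. Let $P$ be the law of $X$. For an $n$-symmetric event $A$ of positive probability, let $Q$ be the conditional law of $X_1$ given $A$, let $Z=dQ/dP$, and put $h=1-(\E\sqrt Z)^2$. Then
\[
\Var\sqrt{\Pr\{A\mid X_1\}}=h\Pr\{A\}.
\]
The next bound is a standard entropy argument; compare \cite{Csiszar}.

\begin{lemma}\label{ent}
We have $nh\le\ln(1/\Pr\{A\})$.
\end{lemma}

\begin{pf}
By Jensen's inequality, $\E\sqrt Z=\int Z^{-1/2}\,dQ\ge e^{-\KL(Q\|P)/2}$, so $h\le\KL(Q\|P)$. The conditional law of $(X_1,\ldots,X_n)$ given $A$ has relative entropy $\ln(1/\Pr\{A\})$ with respect to $P^n$, and all its marginals equal $Q$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies.
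\end{pf}

\begin{lemma}\label{light}
Let $X$ satisfy the assumptions of Theorem \ref{thm4}. There exist $\eta>0$ and $N$, depending on $P$, with the following property. For $n\ge N$ and $n^{-\eta}\le v\le e^{-26}$, there is an $n$-symmetric event $A\subseteq\{G_n(S_n)\le v\}$ such that
\[
\Var\sqrt{\Pr\{A\mid X_1\}}\ge\frac{v\ln(1/v)}{1400\,n}.
\]
\end{lemma}

\begin{pf}
We use two known results. The Kolmogorov--Rogozin inequality \cite{Petrov} gives $\sup_x\Pr\{S_n=x\}=O(n^{-1/2})$ for every nonconstant $X$. Feige's inequality \cite{Feige} states that $n$ independent nonnegative variables of mean $1$ have sum less than $n+1$ with probability at least $1/13$. All estimates below are for large $n$, uniformly in $v$.

Choose $\kappa\in(1/r,1/2)$ and $0<\eta<\min\{1/2,r\kappa-1\}$, and put $T=n^\kappa$. The atoms of $S_n$ and the quantity $n\Pr\{X>T\}$ are $o(n^{-\eta})$. Hence there is an $x$ with $G_n(x)\le v$ for which
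\[
A=\{S_n\ge x,\ \max_{i\le n}X_i\le T\}
\]
has probability at least $v/2$. Define $Q,Z,h$ from this event. Then $Q$ has bounded support in $(-\infty,T]$, its mean is at least $x/n$, and $nh=O(\ln n)$ by Lemma \ref{ent}. We shall modify $Q$ into a law, close to $P$, under which $A$ has probability at least $1/13$.

Write $\chi^2(Q')=\E[(dQ'/dP-1)^2]$. Let $\vep=\E[(Z-2)_+]$, and let $Q_0$ have density $\min\{Z,2\}/(1-\vep)$. We have $\E[(\sqrt Z-1)^2]\le2h$, and for $z\ge0$,
\[
(z-2)_+\le2(\sqrt z-1)^2,\qquad(\min\{z,2\}-1)^2\le6(\sqrt z-1)^2 .
\]
Thus $\vep\le4h$ and $\chi^2(Q_0)\le12h/(1-\vep)^2\le13h$. Let $\mu_0$ be the mean of $Q_0$. The mean of $Q$ is at most $(1-\vep)\mu_0+\vep T$, so
\begin{equation}\label{xbound}
x\le n\mu_0+n\vep(T-\mu_0).
\end{equation}

Since $X$ is nonconstant and $\E[X]\in[-\infty,\infty)$, there are constants with $\E[X]<b_0<b_1<b_2$ and $\Pr\{b_1\le X\le b_2\}>0$. For a sufficiently large fixed $B$, the variable $\max\{X,-B\}$ is square integrable and has mean less than $b_0$. Since $\chi^2(Q_0)\to0$, the Cauchy--Schwarz inequality gives $\mu_0\le b_0$. It follows that $(T-\mu_0)/(b_1-\mu_0)=O(T)$.

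Let $P'$ be the law of $X$ given $b_1\le X\le b_2$. Choose $\omega\in(1/2,1-\kappa)$, put $\tau=n^{-\omega}$, and let $Q_1=(1-\tau)Q_0+\tau P'$. Its mean $\mu_1$ satisfies $\mu_0+\tau(b_1-\mu_0)\le\mu_1\le b_2<T$. Since $n\tau/(T\ln n)\to\infty$,
\[
n\tau(b_1-\mu_0)\ge(n\vep+1)(T-\mu_0).
\]
Together with (\ref{xbound}), this gives $n\mu_1-(T-\mu_1)\ge x$. Feige's inequality, applied under $Q_1$ to the variables $(T-X_i)/(T-\mu_1)$, now yields $Q_1^n(A)\ge1/13$. On the other hand,
\[
\KL(Q_1\|P)\le\chi^2(Q_1)\le2\chi^2(Q_0)+2\tau^2\chi^2(P')\le26h+o(1/n).
\]
The data processing inequality gives
\[
Q_1^n(A)\ln\frac1{\Pr\{A\}}\le n\KL(Q_1\|P)+\ln2 .
\]
Since $\Pr\{A\}\le v$, we obtain $\ln(1/v)\le13(26nh+1)$. As $\ln(1/v)\ge26$, it follows that $nh\ge\ln(1/v)/676$. Multiplying by $\Pr\{A\}/n\ge v/(2n)$ proves the lemma.
\end{pf}

\section{Proof of Theorem 1}

Choose any $x_\ell$ with $G_{n_\ell}(x_\ell)\le\al_\ell$. The event $A_\ell=\{S_{n_\ell}\ge x_\ell\}$ is $n_\ell$-symmetric, is contained in $\{p_\ell\le\al_\ell\}$, and has $\sigma_\ell=d_\ell(x_\ell)$. Applying Lemma \ref{lower}(ii) and taking the supremum over the $x_\ell$ gives the lower bound.

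Lemma \ref{upper} with $\al_0=\al_1$ gives $\Pr\{\bigcup_\ell A_\ell\}\le K_\la\Delta(\la\al)$ for every such choice. Each set $\{x\in\mathbb R:G_{n_\ell}(x)\le\al_\ell\}$ is an increasing union of closed half-lines, so the upper bound follows by monotone convergence.

Finally, $1-(1+y/3)^{-1/2}$ is increasing and concave in $y$, vanishes at $0$, and exceeds $1/8$ at $1$. This gives (\ref{main}).

\section{Proof of Theorem 2}

Let $R$ be the crossing probability. Given $v_\ell\ge\la a_\ell$ and $v_0=0$, apply Lemma \ref{upper} with $\al_\ell=v_\ell/\la$. Since $\sqrt\la-1\le\la$, taking the infimum over $v$ gives $R\le K_\la\Gamma(\la a)$.

For the lower bound, it suffices to show that $\Gamma(a)\le27R$ when $R\le1/8$. Use the notation of Lemma \ref{lower} for the events $A_\ell=\{S_{n_\ell}\ge x_\ell\}$. Define
\[
\psi(y)=(2y-1)_+^2,\qquad v_0=0,\qquad v_\ell=\E[\psi(e_\ell)],\qquad B_\ell=\{e_\ell>1/2\}.
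\]
Since $e_\ell=1$ on $A_\ell$, we have $a_\ell\le v_\ell\le\Pr\{B_\ell\}$.

We first bound the rises of $v$. We have $\E[\psi(\bar e_\ell)]\le v_{\ell-1}$, because $\bar e_\ell\le e_{\ell-1}$ for $\ell\ge2$ and $\psi(\bar e_1)=\psi(R)=0$. Since $\psi'$ is $8$-Lipschitz, expansion about $\bar e_\ell$ gives $v_\ell\le\E[\psi(\bar e_\ell)]+4\mathcal E_\ell$. By Lemma \ref{lower}(i),
\[
\sum_\ell(v_\ell-v_{\ell-1})_+\le8R .
\]

Next, $(e_\ell)$ is a nonnegative supermartingale with $\E[e_1]=R$, so the maximal inequality gives $\Pr\{\bigcup_\ell B_\ell\}\le2R$. Also, $e_\ell$ is a non-decreasing function of $S_{n_\ell}$. Thus $B_\ell$ is the event that $S_{n_\ell}$ lies in an upper half-line. Such events are totally ordered by inclusion. Hence $G_{n_\ell}(y_\ell)\le v_\ell$ implies $\{S_{n_\ell}\ge y_\ell\}\subseteq B_\ell$ up to a null set. Applying Lemma \ref{lower}(ii) to these events and taking the supremum over the $y_\ell$, we get
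\[
\sum_\ell D_\ell(v_\ell)\le3\big[(1-2R)^{-2}-1\big]\le19R .
\]
The last inequality holds on $[0,1/8]$ by convexity. Adding the two estimates gives $\Gamma(a)\le27R$.

\section{Proof of Theorem 3}

Let $a^{(L)}$ be the sequence $a$ with the terms before stage $L$ replaced by $0$. It corresponds to the boundary with $x_\ell=\infty$ for $\ell<L$.

Suppose that $\Gamma(a)=\infty$. Changing finitely many terms of an envelope changes its cost by a finite amount, so $\Gamma(a^{(L)})=\infty$ for all $L$. By Theorem \ref{thm2}, the boundary is crossed i.o.\ with probability at least $1/27$. By the Hewitt--Savage zero--one law, this probability is $1$.

Suppose that $\Gamma(\la a)<\infty$, and take an envelope $v\ge\la a$ of finite cost. Replacing $v_\ell$ by $\min\{v_\ell,\la\sup_{j\ge\ell}a_j\}$ increases neither the rises nor the terms $D_\ell(v_\ell)$. We may therefore assume $v_\ell\to0$. Then
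\[
\Gamma(\la a^{(L)})\le v_L+\sum_{\ell\ge L}\big[(v_\ell-v_{\ell-1})_++D_\ell(v_\ell)\big]\longrightarrow0,
\]
and Theorem \ref{thm2} shows that there are almost surely finitely many crossings. This proves (I).

For (II), suppose first that $\Delta(c\al)=\infty$. Choose $x_\ell$ with $G_{n_\ell}(x_\ell)\le c\al_\ell$ and $d_\ell(x_\ell)\ge D_\ell(c\al_\ell)/2$. By Lemma \ref{lower}(iii), $p_\ell\le c\al_\ell$ i.o., so the lower limit is almost surely at most $c$.

Suppose next that $\Delta(c\al)<\infty$. Fix $\la>1$ and take $L$ with $c\al_L\le1$. Apply Theorem \ref{thm1} to the sample sizes $n_L,n_{L+1},\ldots$ with levels $c\al_\ell/\la$. The first term of the new sum is at most $c\al_L$, and the later groups are unchanged. Hence
\[
\Pr\{p_\ell\le c\al_\ell/\la\text{ for some }\ell\ge L\}\le K_\la\Big[c\al_L+\sum_{\ell>L}D_\ell(c\al_\ell)\Big]\longrightarrow0 .
\]
Letting $\la\downarrow1$ along a sequence shows that the lower limit is almost surely at least $c$. Since $\Delta(c\al)$ is non-decreasing in $c$, these two conclusions for rational $c$ give (\ref{test}).

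\section{Proof of Theorem 4}

Replacing $\al_n$ by $c\al_n$ does not affect the convergence of the series in the theorem. By Lemma \ref{ent}, $D_n(v)\le v\ln(1/v)/n$ for $v\le1/e$. If the series converges, then $\Delta(c\al)<\infty$ for all $c$, and the lower limit is $\infty$ by Theorem \ref{thm3}.

Suppose that the series diverges, and fix $c>0$. The indices with $c\al_n<n^{-\eta}$ contribute a finite amount to it. For all other sufficiently large $n$, let $A_n$ be the event given by Lemma \ref{light} with $v=c\al_n$. Let $A_n$ be empty for the remaining $n$. Then $\sum_n\sigma_n=\infty$, and Lemma \ref{lower}(iii) shows that $p_n\le c\al_n$ i.o.\ almost surely. Since $c$ is arbitrary, the lower limit is $0$.

\section{Proof of Theorem 5}

For $j\ge1$, let $\gamma_j=[(j+j_0)\ln^2(j+j_0)]^{-1}$, with $j_0$ so large that $\gamma_1\le e^{-26}$. Then
\[
\sum_j\gamma_j<\infty,\qquad\sum_j\gamma_j\ln(1/\gamma_j)=\infty .
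\]
We take $X=\sum_{j\ge0}H_jB_j$, where the $B_j$ are independent Bernoulli variables with means $\pi_j$. Start with $H_0=N_0=1$ and $\pi_0=1/2$. At step $j\ge1$, the variable $X^{(j)}=\sum_{i<j}H_iB_i$ is bounded and nonconstant. Choose $N_j>2N_{j-1}$ so that Lemma \ref{light} applies to $X^{(j)}$ with $v=\gamma_j$ for all $n\ge N_j$. Then put
\[
\pi_j=\gamma_j/N_j,\qquad H_j=2N_j\sum_{i<j}H_i .
\]
Since $\pi_{j+1}\le\pi_j/2$, the variable $X$ is almost surely finite. The sample sizes are all the integers in the blocks $[N_j,2N_j]$, $j\ge1$, and the level on the $j$-th block is $\gamma_j$.

Let $C_j$ be the event that one of the first $2N_j$ observations has $B_i=1$ for some $i\ge j$. Then $\Pr\{C_j\}\le4\gamma_j$, so almost surely only finitely many $C_j$ occur. Let $S_n^{(j)}$ and $G_n^{(j)}$ refer to $X^{(j)}$. For $n$ in the $j$-th block and outside $C_j$, we have $S_n=S_n^{(j)}\le H_j$. Therefore
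\[
\frac{\gamma_j}2\le1-(1-\pi_j)^{N_j}\le G_n(S_n)\le4\gamma_j+G_n^{(j)}(S_n^{(j)}).
\]
In particular, the lower limit is at least $1/2$.

For $N_j<n\le2N_j$, Lemma \ref{light} supplies an event $A_n\subseteq\{G_n^{(j)}(S_n^{(j)})\le\gamma_j\}$. Regard each observation as the whole vector $(B_i)_{i\ge0}$, so that $A_n$ is $n$-symmetric. Assign the empty event to the sample size $N_j$. The $j$-th block then contributes at least $\gamma_j\ln(1/\gamma_j)/2800$ to $\sum_\ell\sigma_\ell$. By Lemma \ref{lower}(iii), almost surely infinitely many $A_n$ occur. Hence the lower limit is at most $5$.

\section{Proof of Theorem 6}

If the plan accepts $\mathcal H_j$ with $j>i$, then at some stage
\[
G_{n_\ell}(S_{n_\ell},\theta_{i+1}')\le G_{n_\ell}(S_{n_\ell},\theta_j')\le\al .
\]
The event that $G_{n_\ell}(S_{n_\ell},\theta_{i+1}')\le\al$ for some $\ell$ is increasing in the observations. Its probability under $\theta\le\theta_{i+1}'$ is therefore at most its probability under $\theta_{i+1}'$, which Theorem \ref{thm1} bounds by $4\Delta^+_{\theta_{i+1}'}(4\al)$. The case $j<i$ is the same argument for $-X$. This proves (I).

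For (II), put $b=4\Delta^-_{\theta_1''}(4\beta)$ and
\[
A_\ell=\{G_{n_\ell}(S_{n_\ell},\theta_1')\le\al\},\qquad C_\ell=\{F_{n_k}(S_{n_k},\theta_1'')\le\beta\text{ for some }k\le\ell\}.
\]
By Theorem \ref{thm1}, $\Pr\{C_\ell\mid\theta_1''\}\le b$. By sufficiency, $\phi_\ell(x)=\Pr\{C_\ell\mid S_{n_\ell}=x\}$ does not depend on $\theta$.

Efron's theorem \cite{Efron} states that, for independent log-concave variables on $\mathbb R$ or on $\mathbb Z$, the conditional expectation of a bounded coordinatewise non-decreasing function given their sum is non-decreasing in the sum. Since $C_\ell$ is a decreasing event, $\phi_\ell$ is non-increasing. Thus, for $x$ in the half-line that defines $A_\ell$,
\[
\phi_\ell(x)\Pr\{A_\ell^c\mid\theta_1''\}\le\Pr\{C_\ell\mid\theta_1''\}\le b .
\]
The assumption on $t$ gives $\phi_\ell(x)\le1/2$ for such $x$ and all $\ell\le t$.

On $\bigcup_{\ell\le t}A_\ell$, let $L$ be the last $\ell\le t$ for which $A_\ell$ occurs. The event $\{L=\ell\}$ depends only on $S_{n_\ell}$ and later observations. Hence $\Pr\{L=\ell,\,C_\ell\}\le\frac12\Pr\{L=\ell\}$. If $L=\ell$ and $C_\ell$ fails, the plan has rejected $\mathcal H_0$ by stage $\ell$. Therefore
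\[
\Pr\{\text{Reject }\mathcal H_0\mid\theta_1'\}\ge\tfrac12\Pr\Big\{\bigcup_{\ell\le t}A_\ell\ \Big|\ \theta_1'\Big\},
\]
and (II) follows from (\ref{main}).

\end{document}
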